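# Limits of Simultaneous Causal Effect Identification: An Exact Criterion for Positive Distributions and Isolated Disputes

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is simultaneously identifiable from a set of candidate graphs if they all give it the same value on every distribution compatible with all of them. Teh, Sadeghi and Soo gave a sufficient criterion and left necessity open. For strictly positive distributions on finite state spaces, we give a graphical condition that is necessary for every candidate set, by constructing a counterexample whenever it fails. The condition is also sufficient when the disputes between candidates are isolated, in a local graphical sense. It is exact for all candidate sets and queries on a given skeleton if and only if any two non-adjacent nodes have at most one common neighbour. On these skeletons, the problem is solvable in polynomial time for one treatment, and is coNP-complete for joint treatments, even with two candidates.

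## 1 Introduction

Causal discovery determines a directed acyclic graph (DAG) at most up to Markov equivalence. An equivalence class is represented by a CPDAG, or by an MPDAG once background knowledge is added. Perković (2020) characterised the effects identifiable from one MPDAG.

Without faithfulness, algorithms such as conservative PC (Ramsey et al., 2006) and Sparsest Permutation (Raskutti & Uhler, 2018) can leave several classes open. Teh et al. (2025) introduced simultaneous identifiability for this setting. Their sufficient criterion applies to MPDAGs without semi-directed cycles. It requires the effect to be identifiable in each candidate, and every pair of candidates to pass one of two tests. They leave open both necessity and the extension to general MPDAGs, and suggest restricting the candidate set.

The difficulty is that each candidate also constrains the distribution. As an example, consider the CPDAGs

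$$\mathcal G_1:\ x - a - y,\qquad\qquad \mathcal G_2:\ x\to a\leftarrow y .$$

These are the two sparsest representations when $x,y$ are independent bits and $a$ consists of an independently noised copy of each. The effect of $x$ on $y$ is not identifiable in $\mathcal G_1$. However, $\mathcal G_2$ forces $x$ and $y$ to be independent, and then all four represented DAGs give the null effect. So identifiability in each candidate is not necessary, contrary to a remark following Theorem 3.2 of Teh et al. (2025). Their theorem is unaffected.

In this work, we give a limit on what any sound criterion can certify, and show that the limit is attained on a class containing both examples of Teh et al. We also determine the skeletons on which it is always attained, and the complexity of checking it. Proofs are in Appendix A.

## 2 Background

Lower-case letters denote nodes and their values. Capital letters denote sets of nodes and their joint values. **Throughout, variables have finite state spaces of arbitrary size, and densities are strictly positive.** No faithfulness or genericity is assumed.

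### 2.1 Graphs

All graphs have node set $V$. We write $\mathrm{Pa}_D(v)$ and $\mathrm{Ch}_D(v)$ for parents and children in a DAG $D$, and $D[R]$ for the subgraph induced by $R$. A *sink* is a node without children. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent.

A density $p$ is *Markov* to $D$ if $p=\prod_v p(v\mid \mathrm{Pa}_D(v))$. We call these factors *kernels*. The DAGs represented by an MPDAG $\mathcal G$ form the set $[\mathcal G]$. They share their skeleton and v-structures, and each undirected edge of $\mathcal G$ takes both orientations among them. In polynomial time one can find a member of $[\mathcal G]$ containing prescribed directed edges, or decide that none exists (Meek, 1995).

### 2.2 Causal Effect Identification

Fix disjoint sets $X$ of treatments and $Y$ of outcomes. The effect of $X$ on $Y$ in $D$ is

$$p^D(Y\mid \mathrm{do}(X))=\sum_{V\setminus (X\cup Y)}\ \prod_{v\notin X}p(v\mid \mathrm{Pa}_D(v)).$$

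A path $v_0,\dots,v_k$ in $\mathcal G$ is *possibly causal* if $\mathcal G$ has no edge $v_j\to v_i$ with $i<j$. Call $\mathcal G$ *amenable* if no possibly causal path from $X$ to $Y$, with only its first node in $X$, starts with an undirected edge. In that case all DAGs in $[\mathcal G]$ give the same effect (Perković, 2020, Theorem 3.6).

**Definition 2.1** (Teh et al., 2025). Let $\mathbb G$ be a set of MPDAGs. The effect is *simultaneously identifiable* if, for every $p$ Markov to all DAGs in $\bigcup_{\mathcal G\in\mathbb G}[\mathcal G]$, all these DAGs give the same effect.

## 3 Results

Take all DAGs represented by $\mathbb G$, and delete every edge whose endpoints are non-adjacent in some candidate. Call the resulting set of DAGs $\mathbb D$, and its common skeleton $S$.

An edge of $S$ is *disputed* if it takes both orientations in $\mathbb D$. A triple is *disputed* if it is a v-structure in some members of $\mathbb D$ but not in all.

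Given $D\in\mathbb D$ and $U\subseteq V\setminus X$, call $v\in U$ *protected* if $D$ contains $v\to x\to z$ and $v\to z$ for some $x\in X$ and $z\in U$. Call $v\in U\setminus Y$ *removable* if it is not protected and some $H\in\mathbb D$ satisfies

$$\mathrm{Ch}_H(v)\cap(U\cup X)\ \subseteq\ \mathrm{Ch}_D(v)\cap X. \tag{1}$$

> **Algorithm 1** Joint pruning
>
> **Input:** $\mathbb D$, a reference DAG $D\in\mathbb D$, and node sets $X,Y$
>
> 1. Set $U=V\setminus X$.
> 2. While $U$ has a removable node, delete that node from $U$.
> 3. **Return** $U(D)=U$.

A removable node stays removable as $U$ shrinks. Hence $U(D)$ is the largest set with no removable node, whatever the order of deletion. If $\mathbb D=\{D\}$, it is the set of ancestors of $Y$ in $D[V\setminus X]$, including $Y$. In general, any candidate may justify a deletion on behalf of $D$.

**Definition 3.1** (Isolated disputes). The disputes of $\mathbb G$ are *isolated*, relative to $X$, if the following hold.

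- **(I1)** No deleted edge lies on a triangle in the union of the candidates' skeletons.
- **(I2)** If $a-c-b$ is a disputed triple, no member of $\mathbb D$ has a v-structure $a\to d\leftarrow b$ with $d\ne c$.
- **(I3)** If $x-u$ is disputed and $x\in X$, then in the subgraph of $S$ induced by the neighbours of $x$, the connected component containing $u$ is complete.

**Theorem 3.2** (Pruning criterion). *Let $\mathbb G$ be any set of MPDAGs, and consider the condition*

$$\text{for every } D\in\mathbb D,\ \text{no disputed edge joins } X \text{ to } U(D). \tag{P}$$

1. *If (P) fails, the effect of $X$ on $Y$ is not simultaneously identifiable.*
2. *If (P) holds and the disputes are isolated, the effect is simultaneously identifiable.*

If $p$ is Markov and adjacency faithful to the true DAG, every DAG to which $p$ is Markov contains the true skeleton. The sparsest ones therefore share that skeleton. For candidates with a common skeleton, the range of the criterion can be described exactly.

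**Theorem 3.3** (Skeletons). *For an undirected graph $S$, the following are equivalent.*

1. *Any two non-adjacent nodes of $S$ have at most one common neighbour.*
2. *For every set of MPDAGs with skeleton $S$, and all $X,Y$, simultaneous identifiability is equivalent to (P).*

Every candidate set on such a skeleton has isolated disputes. These skeletons include trees, complete graphs, and all graphs without 4-cycles.

The set $\mathbb D$ can be exponentially large. In the next result, the input is the list of MPDAGs.

**Theorem 3.4** (Complexity). *For candidate sets with isolated disputes, deciding simultaneous identifiability is*

1. *solvable in polynomial time if $|X|=1$, or if every candidate is amenable;*
2. *coNP-complete in general, even for $|Y|=1$ and two CPDAGs sharing a skeleton without 4-cycles.*

### 3.1 Examples

**Example 1** (The examples of Teh et al.). Their first pair shares the edges $1\to4\leftarrow3$. One candidate adds $1-2\to4$, and the other adds $1\to2\leftarrow4$. The disputes are isolated. No edge at $3$ is disputed, so the effect of $3$ on $2$ is simultaneously identifiable. The effect of $4$ on $2$ is not, although both candidates are amenable.

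In their second pair, the one deleted edge lies on no triangle, and $S$ is a triangle with a path attached. The disputes are again isolated, so Theorem 3.2 decides every query for both pairs.

**Example 2** (Why protection is needed). Let $X=\{x\}$, $Y=\{y\}$, and

$$D_1:\ w\to x\to z\to y,\ \ w\to z;\qquad D_2:\ x\to z\leftarrow y,\ \ x\to w\leftarrow z.$$

Without protection, $D_2$ would remove $w$ and then $z$. But $w$ is protected in $D_1$, so $U(D_1)=\{w,z,y\}$ and (P) fails. Every compatible density makes $x$ and $y$ independent. The two DAGs can still disagree, because confounding through $w$ can exactly cancel the effect in $D_1$.

**Example 3** (All candidates can be needed). Let $m\ge4$. Join $x$ to $y$ by a path $x-c-y$ and by paths $x-a_k-b_k-y$, for $k\in\mathbb Z_m$. Each DAG $D_i$, $i\in\mathbb Z_m$, contains $x\to c\to y$, all edges $b_k\to y$, and

$$x\to a_i\to b_i,\qquad x\to a_{i-1}\leftarrow b_{i-1},\qquad x\leftarrow a_k\leftarrow b_k\quad(k\ne i,i-1).$$

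The $m$ corresponding CPDAGs have no undirected edge at $x$, so it suffices to compare the $D_i$. The skeleton has no cycle shorter than five.

Each $a_k$ is a sink of $D_{k+1}$ and is removed. So (P) holds for the full set.

Now take a proper subset with at least two members. It contains some $D_i$ but not $D_{i+1}$. The edge $x-a_i$ is disputed, and $\{a_i,b_i,y\}$ has no removable node for the reference $D_i$. So (P) fails.

Thus the effect is simultaneously identifiable from these $m$ amenable CPDAGs on $2m+3$ nodes, but from no proper subset with at least two members. No criterion that works by certifying subsets of bounded size can be complete.

## 4 Discussion and Future Directions

### 4.1 Relation to Earlier Work

On candidate sets with isolated disputes, Theorem 3.2 certifies everything certified by Teh et al. (2025), and Example 3 shows that it certifies more. Outside this class we prove only necessity, and their sufficient criterion remains useful.

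Li (2024) showed that the conditional independences implied by two arbitrary DAGs are undecidable when zero probabilities are allowed. Our results concern a decidable class, and do not use his theorem.

Several ingredients adapt known ideas:

- Lemma A.1 uses the arc reversal of Shachter (1986). Its content is that (I2) prevents the extra edges that arc reversal normally adds.
- Lemma A.2 is an analogue, for non-equivalent DAGs, of the reversal theorem of Chickering (1995).
- The counterexample develops the device of Teh et al. in which each node carries a tuple of bits.
- The hardness proof follows the pattern of paths with forbidden pairs (Gabow et al., 1976).

### 4.2 Beyond Isolated Disputes

Condition (I1) cannot be dropped. The three v-structures on nodes $x,a,b$ share no edge, so (P) holds. The density $(1+xab/2)/8$ on $\{\pm1\}^3$ is Markov to all three, and they disagree on the effect of $x$ on $\{a,b\}$.

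Condition (I2) cannot be dropped either, by the four-node examples in the proof of Theorem 3.3. In fact, dropping it restores the whole problem, since (I1) and (I3) hold on every common bipartite skeleton.

**Proposition 4.1.** *Simultaneous identifiability for an arbitrary list of DAGs reduces in polynomial time to the same problem for equally many DAGs sharing a bipartite skeleton.*

We do not know whether (I3) can be dropped. Our counterexamples also use large state spaces, so we make no claim of necessity for binary or Gaussian models.

## A Proofs

### A.1 Necessity

*Proof of Theorem 3.2(1).* Let $U=U(D)$, and let $x_0-u_0$ be a disputed edge with $x_0\in X$ and $u_0\in U$. Choose $E\in\mathbb D$ orienting it opposite to $D$. It suffices to find a density Markov to all of $\mathbb D$ on which $D$ and $E$ disagree. Restoring deleted edges changes neither the Markov property nor the kernels.

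**The density.** Each node carries a tuple of $\pm1$ bits. The bits are grouped into disjoint *blocks*, each located on a clique of $S$. A block $B$ has a law $\pi_B$, given below by its density relative to the uniform law.

1. For each $y\in Y$, take one uniform bit $\sigma_y$ at $y$.
2. For each edge within $U$, and each edge of $D$ directed from $X$ into $U$, take bits $s,s'$ at its ends, with density $1+ss'/2$.
3. For each protected $v\in U$, choose one protecting triple $v\to x\to z$. Take bits $s,h$ at $v$, $t$ at $x$, and $r$ at $z$, with density
$$(1+ht/2)\,\bigl(1+sr(1-2ht)/4\bigr).$$
4. If $u_0\to x_0$ in $D$, take bits $s$ at $u_0$ and $t$ at $x_0$, with density $1+s(1-t)/4$.

Nodes in no block are independent fair bits. Averaging the density of type 3 over $h$ gives $1$, so in that block $s,t,r$ are independent and uniform.

Call every bit at a node of $U$ *marked*, except the bits $h$. Let $M_v$ be the product of the marked bits at $v$. For $0<\theta<1$, put

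$$p_\theta=\prod_B\pi_B\ \prod_{v\in U}(1+\theta M_v).$$

**The Markov property.** Each $H\in\mathbb D$ totally orders the nodes of each block. Let $\kappa^H_v$ be the product, over blocks $B$ at $v$, of the $\pi_B$-conditional law of the bits at $v$ given the bits at earlier nodes. Then $\prod_B\pi_B=\prod_v\kappa_v^H$.

We claim that $(1+\theta M_v)\kappa^H_v$ sums to one over $v$, for each $v\in U$. The mean of $M_v$ under $\kappa_v^H$ is a product over blocks, so one zero factor suffices.

- If $v\in Y$, the bit $\sigma_v$ gives a zero factor.
- If $v$ is protected, the bit $s$ of its own type 3 block does.
- Otherwise (1) fails for $H$. So $v$ has an $H$-child that lies in $U$, or lies in $X$ and is a $D$-parent of $v$. This edge carries a type 2 block in which $v$ comes first, which gives a zero factor.

Hence $p_\theta$ is a positive density Markov to $H$. Its kernels are $(1+\theta M_v)\kappa_v^H$ on $U$ and $\kappa_v^H$ elsewhere.

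**The effects differ.** Intervene in $H$ by setting all bits in $X$ to $1$. The mean of $\prod_{y\in Y}\sigma_y$ is a polynomial in $\theta$. Since $\sigma_y^2=1$, its coefficient of $\theta^{|U|}$ is a product over the blocks of types 2–4. The factor for $B$ is the mean of the product of its marked bits, after intervening on $\pi_B$ in the order $H$.

For $H=D$, these factors are $1/2$, $1/4$ and $1/4$ for types 2, 3 and 4. The coefficient is therefore non-zero.

For $H=E$, one factor vanishes. If $x_0\to u_0$ in $D$, it is the factor of the type 2 block on this edge. Otherwise it is that of the type 4 block. The two polynomials are distinct, so they differ at some $\theta\in(0,1)$. ∎

### A.2 Reversing Edges

A positive function $f$ has *no $a$–$b$ interaction* if

$$f(a,b,\cdot)f(a',b',\cdot)=f(a,b',\cdot)f(a',b,\cdot)$$

for all values. This holds if $f$ does not involve both variables, and is preserved by products and quotients. We use two facts.

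- **(F1)** If $f$ has no $a$–$t$ interaction for any $t\in T$, then $f=gh$, with $g$ free of $T$ and $h$ free of $a$. Take $h$ to be $f$ at a fixed value of $a$.
- **(F2)** A kernel for $b$ with no $a$–$b$ interaction does not depend on $a$. Its versions at different values of $a$ are proportional, and each sums to one.

Condition (I2) makes sense for any family of DAGs with a common skeleton. It passes to subfamilies and to induced subgraphs.

**Lemma A.1.** *Let $D,E$ share a skeleton and satisfy (I2), and let $p$ be Markov to both. Let $v$ be a sink of $E$, with $D$-children $b_1,\dots,b_r$ listed in a topological order of $D$. Let $D_j$ be $D$ with the edges $v\to b_1,\dots,v\to b_j$ reversed. Then each $D_j$ is a DAG to which $p$ is Markov. In particular, the marginal on $V\setminus\{v\}$ is Markov to $D[V\setminus\{v\}]$.*

*Proof.* Moving $v$ to just after $b_j$ gives a topological order of $D_j$. Put $A=\mathrm{Pa}_D(v)$ and $A_j=A\cup\{b_1,\dots,b_j\}$.

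Let $t\ne v$ be a $D$-parent of $b_j$ not adjacent to $v$. The triple $v-b_j-t$ is disputed. By (I2), the kernel of $b_j$ is the only factor of $p$ along $D$ involving both $v$ and $t$. No factor along $E$ involves both. So this kernel has no $v$–$t$ interaction, and (F1) gives

$$p(b_j\mid\mathrm{Pa}_D(b_j))=g_jh_j.$$

Here $g_j$ involves only $A_j\cup\{v\}$, and $h_j$ involves only $b_j$ and $\mathrm{Pa}_D(b_j)\setminus\{v\}$. Define

$$Z_j=\sum_v p(v\mid A)\,g_1\cdots g_j,\qquad k_j=h_jZ_j/Z_{j-1},$$

with $Z_0=1$. Since $\sum_{b_j}g_jh_j=1$, we have $\sum_{b_j}k_j=1$. Moreover,

$$p(v\mid A)\prod_{i\le j}p(b_i\mid \mathrm{Pa}_D(b_i))=\frac{p(v\mid A)g_1\cdots g_j}{Z_j}\prod_{i\le j}k_i. \tag{2}$$

The fraction is a kernel for $v$ given $A_j$. It remains to show that $k_j$ involves only $b_j$ and $\mathrm{Pa}_D(b_j)\setminus\{v\}$. We use downward induction on $j$.

Nodes of $A_{j-1}$ adjacent to $b_j$ are its $D$-parents. So take $s\in A_{j-1}$ not adjacent to $b_j$. The triple $s-v-b_j$ is disputed. By (I2), $s$ and $b_j$ have no common child other than $v$ in either DAG.

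The marginal $q=\sum_v p$ is Markov to $E[V\setminus\{v\}]$, so it has no $s$–$b_j$ interaction. By (2),

$$q=k_1\cdots k_r\prod_{u\notin\{v,b_1,\dots,b_r\}}p(u\mid\mathrm{Pa}_D(u)).$$

The factors $k_i$ with $i<j$ do not involve $b_j$. By induction, no factor $k_i$ with $i>j$ involves both $s$ and $b_j$. Nor does any factor of the last product. Thus $k_j$ has no $s$–$b_j$ interaction, and by (F2) it does not depend on $s$. ∎

**Lemma A.2.** *Let $D,E$ share a skeleton and satisfy (I2), and let $p$ be Markov to both. Then single edge reversals transform $D$ into $E$ through DAGs to which $p$ is Markov. Only edges on which $D$ and $E$ differ are reversed.*

*Proof.* Use Lemma A.1 to make a sink $v$ of $E$ a sink of $D$. Then apply induction to the marginal on $V\setminus\{v\}$, keeping the kernel of $v$ fixed. ∎

Consider one such reversal, of $a\to b$. Let $C$ be the common parents of $a$ and $b$. Let $P$ and $Q$ be their respective remaining parents outside $\{a,b\}$. These three sets are disjoint. Cancelling the unchanged kernels gives

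$$p(a\mid C,P)\,p(b\mid a,C,Q)=p(b\mid C,Q)\,p(a\mid b,C,P). \tag{3}$$

### A.3 Splitting Treatments

The next lemma lets us treat a removable node as a sink.

**Lemma A.3.** *Suppose (I2) and (I3) hold, and $p$ is Markov to all of $\mathbb D$. One can replace $X$ by a set $X^*$ of copies of its nodes, and each $D\in\mathbb D$ by a DAG $D^*$, so that the following hold.*

1. *The $D^*$ share a skeleton and satisfy (I2).*
2. *Edges within $V\setminus X$ are unchanged. Edges between $X^*$ and $V\setminus X$ correspond bijectively to those between $X$ and $V\setminus X$, with the same orientations.*
3. *One density $p^*$ is Markov to every $D^*$. Its kernels on $V\setminus X$ are those of $p$ in $D$, with copies substituted for treatments.*
4. *If $a\to w\to z$ in $D^*$, with $w\in X^*$ and $z\notin X^*$, then $a\to z$ in $D^*$.*

*Proof.* **Splitting one treatment.** Let $K_1,\dots,K_d$ be the components of the subgraph induced by the neighbours of $x\in X$. Replace $x$ by copies $x_1,\dots,x_d$, where $x_j$ inherits the edges to $K_j$. This preserves acyclicity.

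Let $H$ be any DAG on the original skeleton to which $p$ is Markov. Put $A_j=\mathrm{Pa}_H(x)\cap K_j$, and give $x_j$ the kernel

$$k_j^H(x_j\mid A_j)=\sum_{(A_i)_{i\ne j}}p(x=x_j\mid A_1,\dots,A_d)\prod_{i\ne j}p(A_i).$$

Together with the other kernels of $p$ in $H$, this defines a density $p_H^*$ on the split graph. We show that a reversal from Lemma A.2, taking $H$ to $H'$, leaves this density unchanged.

Suppose the reversed edge is not incident to $x$. If both endpoints are adjacent to $x$, they lie in one component and use the same copy. So (3) still applies after splitting. The kernels $k_j^H$ do not change.

Suppose instead that $x\to u$ is reversed, with $u\in K_j$. The opposite direction follows by exchanging $H$ and $H'$. By (I3), $K_j$ is complete. Hence (3) holds with $a=x$, $b=u$, $C=A_j$ and $P=\bigcup_{i\ne j}A_i$. Averaging it over $P$ with weights $\prod_{i\ne j}p(A_i)$ gives

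$$k_j^H(x_j\mid C)\,p(u\mid x_j,C,Q)=p(u\mid C,Q)\,k_j^{H'}(x_j\mid u,C).$$

Multiplying (3) instead by $p(C,Q)$, and summing over $u,C,Q$, gives

$$\sum_C p(C)\,p(x\mid C,P)=\sum_{u,C}p(u,C)\,p(x\mid u,C,P).$$

Thus $k_i^H=k_i^{H'}$ for $i\ne j$, and $p^*_H=p^*_{H'}$. By Lemma A.2, $p_D^*$ is the same for all $D\in\mathbb D$.

**Splitting all treatments.** There are no edges between different $K_j$. So a path $a-c-b$ with non-adjacent ends after splitting comes from such a path before splitting. Distinct copies have no common neighbour. Hence (I2) is preserved.

The subgraph induced by the neighbours of any other node is unchanged, up to renaming $x$. Hence (I3) is preserved too, and we can split the treatments in turn. Afterwards, every copy incident to a disputed edge has a complete neighbourhood.

**The remaining copies.** A copy $w$ incident to no disputed edge has the same parents, and thus the same kernel, in every DAG. Replace that kernel by the uniform law, and delete the edges into $w$.

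This preserves (I2). Indeed, if $a\to w$ was deleted and $c$ is still a common neighbour of $a$ and $w$, then $w\to c$ in every DAG. By acyclicity, $a\to c$ in every DAG too, so the new triple is undisputed.

Do this for each such copy. Any copy that still has a parent had a complete neighbourhood after splitting, and no edge into $V\setminus X$ was deleted. This gives property 4. ∎

### A.4 Sufficiency

*Proof of Theorem 3.2(2).* Let $p$ be Markov to every represented DAG.

**Deleted edges.** Suppose $a\to b$ is in one represented DAG, and $a,b$ are non-adjacent in another. By (I1), they have no common child in either. The second DAG shows that $p$ has no $a$–$b$ interaction. By (F2), the kernel of $b$ in the first does not depend on $a$. So $p$ is Markov to all of $\mathbb D$, with unchanged kernels and effects. Apply Lemma A.3.

**Pruning preserves the effect.** Fix $D\in\mathbb D$. For a node set $R\supseteq Y$ of the split graph, put

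$$F_D(R)=\prod_{u\in R\setminus X^*}p^*(u\mid \mathrm{Pa}_{D^*}(u)\cap R).$$

Call $R$ *good* if both of the following hold:

- The marginal $p^*_R$ is Markov to $H^*[R]$ for every $H\in\mathbb D$.
- Summing $F_D(R)$ over $R\setminus(X^*\cup Y)$, with each copy set to the value of its treatment, gives $p^D(Y\mid\mathrm{do}(X))$.

The full node set is good. A good set stays good after either of these deletions:

- **(a)** deleting a copy that is a sink of $D^*[R]$;
- **(b)** deleting $v\notin X^*\cup Y$ that is a sink of some $H^*[R]$ and has no $D^*$-child in $R\cap X^*$.

In both cases, Lemma A.1 gives the Markov properties. In case (a), $F_D$ is unchanged. In case (b),

$$F_D(R)=p_R^*\Big/\prod_{w\in R\cap X^*}p^*(w\mid\mathrm{Pa}_{D^*}(w)\cap R).$$

The denominator does not involve $v$, so $\sum_vF_D(R)=F_D(R\setminus\{v\})$.

For $U\subseteq V\setminus X$, let $R(U)$ consist of $U$ and the copies with a $D^*$-child in $U$. If $R$ is good and $R(U)\subseteq R\subseteq U\cup X^*$, then $R(U)$ is good. To see this, take the last $w\in R\setminus R(U)$ in a topological order of $D^*$. It has no child in $U$ or in $R\setminus R(U)$. By property 4, it has none in $R(U)\cap X^*$ either. Delete it by (a), and repeat.

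In particular, $R(U)$ is good at the start of Algorithm 1. Suppose it is good at some stage, and $v$ is removable with $H$ satisfying (1).

Since $v$ is not protected, property 4 shows that it has no $D^*$-child in $R(U)\cap X^*$. By (1), $v$ is then a sink of $H^*[R(U)]$. Delete it by (b), and discard surplus copies as above. This shows that $R(U\setminus\{v\})$ is good. By induction, $R(U(D))$ is good.

**Comparing two DAGs.** Let $D,E\in\mathbb D$. Removability depends on the reference DAG only through the edges between $X$ and $U$, since an edge joining the ends of $v\to x\to z$ must be $v\to z$.

By (P), $U(D)$ therefore has no removable node for the reference $E$. So $U(D)\subseteq U(E)$, and by symmetry both equal one set $U$. By (P) again, $R=R(U)$ is the same for $D$ and $E$.

Apply Lemma A.2 to $D^*[R]$, $E^*[R]$ and $p^*_R$. Every reversed edge lies within $U$ or within $X^*$. The first kind preserves the product of the kernels on $U$, by (3). The second kind changes none of these kernels. Thus $F_D(R)=F_E(R)$, and the effects agree. ∎

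### A.5 Skeletons

*Proof of Theorem 3.3.* Assume statement 1. Conditions (I1) and (I2) are immediate. The neighbours of a node $x$ contain no induced path $a-c-b$, since $a$ and $b$ would share the neighbours $c$ and $x$. So (I3) holds, and Theorem 3.2 applies.

Conversely, let non-adjacent nodes $x,y$ share distinct neighbours $a,b$. Take $X=\{x\}$ and $Y=\{y\}$. Orient $S$ by the orders

$$D:\ x,a,y,b,\dots\qquad\qquad E:\ y,b,x,a,\dots$$

with the remaining nodes in the same order.

For either reference, Algorithm 1 removes the remaining nodes from last to first. It then removes $a$, which is now a sink of $E$ and is a parent of $x$ in neither DAG. Finally it removes $b$, which is a sink of $D$ and cannot be protected through $y$. Thus $U(D)=U(E)=\{y\}$, and (P) holds.

On $\pm1$ bits, let $q(x,a,y)=(1+xa/2)(1+ay/2)/8$. Put

$$p(x,a,b,y)=q(x,a,y)\,q(x,b,y)/q(x,y),$$

with all other nodes independent. Then $x,a,y$ form a Markov chain and $b$ is drawn given $(x,y)$, so $p$ is Markov to $D$. By symmetry it is Markov to $E$. The mean of $y$ under $\mathrm{do}(x=1)$ is $1/4$ in $D$ and $0$ in $E$. ∎

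### A.6 Complexity

*Proof of Theorem 3.4.* **Membership in coNP.** An edge of $S$ is disputed exactly when it is undirected in some candidate or oppositely directed in two. Condition (1) asks whether some candidate represents a DAG with prescribed edges pointing into $v$. So, given $D$, the set $U(D)$ is computable in polynomial time. A DAG $D$ violating (P) certifies non-identifiability.

**Amenable candidates.** Choose one DAG from each candidate. This changes neither the compatible densities nor the effects, and the disputes remain isolated. Check (P) for this list of DAGs.

**One treatment.** Let $X=\{x\}$. Fix $\mathcal G\in\mathbb G$, and let $N$ be the set of nodes joined to $x$ by undirected edges of $\mathcal G$. We use the following result of Fang & He (2020). A set $A\subseteq N$ equals $\mathrm{Pa}_D(x)\cap N$ for some $D\in[\mathcal G]$ if and only if $A$ is complete and $\mathcal G$ has no edge directed from $N\setminus A$ into $A$.

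Call such sets *valid*. The output of Algorithm 1 depends only on $A$, so write it as $U_A$. For a neighbour $z$ of $x$, let $A_z$ consist of the $a\in N$ adjacent to $z$ for which $z\to a$ is not in $\mathcal G$.

We claim that each $U_A$ lies in $U_\varnothing$, or in $U_{A_z}$ for a valid $A_z$. It then suffices to check at most $|V|$ references per candidate.

Suppose no node of $A\cap U_A$ is protected. Replacing $A$ by $\varnothing$ destroys no protection in $U_A$, and only shrinks the right side of (1). So $U_A\subseteq U_\varnothing$.

Otherwise some $a\in A\cap U_A$ is protected through a child $z\in U_A$ of $x$. By (I3), the component $K$ of the neighbours of $x$ containing $a,z$ is complete. By (I1), every triangle of $\mathcal G$ lies in $S$. Together with acyclicity, this gives $A\subseteq A_z\subseteq K$.

Suppose $\mathcal G$ had an edge $c\to a'$ with $c\in N\setminus A_z$ and $a'\in A_z$. Then $c\in K$, so $c=z$ or $z\to c$. Either case forces $z\to a'$ in $\mathcal G$, a contradiction. Hence $A_z$ is valid.

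After replacing $A$ by $A_z$, every parent of $x$ in $K\cap U_A$ is protected through $z$. For the other nodes of $U_A$, neither (1) nor protection changes. So $U_A\subseteq U_{A_z}$.

**Hardness: the construction.** Take a CNF formula with $r\ge2$ non-empty clauses, indexed modulo $r$. Create a node $y$ adjacent to clause nodes $c_1,\dots,c_r$. For each occurrence $o$ of a literal in clause $j$, create a *gadget* consisting of a triangle $w_o,x_o,z_o$ and an edge $t_o-z_o$. Add the edges $w_o-c_j$ and $z_o-c_{j+1}$.

For each Boolean variable, join the edges $w_o-x_o$ of its occurrences into one *variable path*. From left to right, list the positive occurrences as $w_o,x_o$, and then the negative occurrences as $x_o,w_o$. Put a new spacer node between consecutive occurrences. Let $X$ consist of all $x_o$ and all spacers, and let $Y=\{y\}$.

This skeleton has no 4-cycle. None passes through $y$, since no other node has two clause neighbours. Any other 4-cycle would join two gadgets through one spacer and one clause node. But one neighbour of each spacer is some $x_o$, which has no clause neighbour.

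Define two DAGs on this skeleton.

- In $E_1$, the variable paths run from left to right. The other edges are $w_o,x_o,t_o\to z_o$, together with $w_o\to c_j$, $z_o\to c_{j+1}$ and $c_j\to y$.
- In $E_2$, edges follow this order: $y$, the nodes of $X$, the $t_o$, the $z_o$, the $c_j$, the $w_o$.

Let $\mathcal G_1,\mathcal G_2$ be their CPDAGs. In $E_1$, every edge off the variable paths lies in a v-structure. So $[\mathcal G_1]$ consists exactly of the collider-free orientations of those paths, with all other edges fixed. In $E_2$, every edge not inside $X$ lies in a v-structure, and is thus fixed throughout $[\mathcal G_2]$.

Each edge $w_o-x_o$ is disputed, and each edge $x_o\to z_o$ is undisputed. Hence (P) fails exactly when some $U(D)$ contains some $w_o$.

**Hardness: correctness.** Call $o$ *active* in $D$ if $w_o\to x_o$. This requires $D\in[\mathcal G_1]$. Two opposite occurrences of a variable cannot both be active, since its path would contain a collider. Conversely, directing a path from one end activates all occurrences of the corresponding sign. So the formula is satisfiable exactly when some $D$ has an active occurrence in every clause.

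For such a $D$, consider the set consisting of $y$, all $c_j$, all $z_o$, and the active $w_o$. It has no removable node:

- Each active $w_o$ is protected.
- Each $z_o$ has a clause node as a child in every DAG.
- Each $c_j$ has the child $y$ in $[\mathcal G_1]$, and an active $w_o$ as a child in $[\mathcal G_2]$.

Hence (P) fails.

Conversely, suppose $w_o\in U(D)$, with $o$ in clause $j$. As $w_o$ is a sink of $E_2$, it must be protected. So $o$ is active and $z_o\in U(D)$.

The only $E_1$-child of $z_o$ is $c_{j+1}$, so $c_{j+1}\in U(D)$. Its $E_2$-children are the nodes $w_{o'}$ of clause $j+1$, so one of them lies in $U(D)$. Continuing around the clauses gives an active occurrence in each.

By Theorem 3.3, the effect is simultaneously identifiable exactly when the formula is unsatisfiable. ∎

### A.7 Bipartite Skeletons

*Proof of Proposition 4.1.* Given $D_1,\dots,D_m$, introduce a node $n_{iv}$ for every $i$ and $v\in V$. Join it to $v$ and to $\mathrm{Pa}_{D_i}(v)$, and use no other edges. In the new DAG $\hat D_i$, orient $\mathrm{Pa}_{D_i}(v)\to n_{iv}\to v$, and make every $n_{jv}$ with $j\ne i$ a sink.

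If $\hat p$ is Markov to all $\hat D_i$, summing out the new nodes gives a density Markov to all $D_i$, with the same effects. It remains to extend any $p$ Markov to all $D_i$ to such a $\hat p$.

Give $n_{iv}$ the state space of $v$, of size $d_v$. For small $\varepsilon>0$, define the positive kernels

$$\alpha_{iv}(n\mid \mathrm{Pa}_{D_i}(v))=\frac{p(v=n\mid\mathrm{Pa}_{D_i}(v))-\varepsilon/d_v}{1-\varepsilon},\qquad \beta_{iv}(v\mid n)=(1-\varepsilon)\mathbf 1[v=n]+\frac{\varepsilon}{d_v}.$$

Then $\sum_n\alpha_{iv}\beta_{iv}=p(v\mid\mathrm{Pa}_{D_i}(v))$. Put

$$\hat p=p\prod_{i,v}\frac{\alpha_{iv}\beta_{iv}}{p(v\mid\mathrm{Pa}_{D_i}(v))}.$$

Each fraction is a kernel for $n_{iv}$ given its neighbours, so $\hat p$ has marginal $p$. For fixed $i$, the factor $p$ cancels the denominators with index $i$. What remains is a factorisation along $\hat D_i$. ∎
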